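# What paired-comparison permutation tests detect: two-sample statistics under square-integrable dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Zhou test whether paired observations are exchangeable by counting edges in a graph on the pooled data and swapping observations within pairs. We ask what such a test does when exchangeability fails but the marginals agree. Suppose the joint law is fixed and has a square-integrable density with respect to the product of its marginals. After averaging over suitable perturbations of size $O(n^{-1/2})$, the randomized permutation $p$-value is asymptotically as close to uniform as desired, simultaneously for all statistics of the two unordered samples. If a statistic is stable under these perturbations and has no asymptotic ties, its test is asymptotically exact at the law itself. No studentization or limit distribution is needed. Stability cannot be dropped, and the integrability exponent two cannot be lowered. Under degree and non-degeneracy conditions, the graph-based statistic therefore keeps its $\chi^2_2$ limit without exchangeability. For atomless marginals in a fixed Euclidean space, its limiting power under these assumptions is its level when the marginals agree and one when they differ.

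## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs with law $\pi$ and marginals $F_X,F_Y$, and let $\pi^\top$ be the law of $(Y_i,X_i)$. Two hypotheses express that the measurements do not differ. The first is exchangeability,
$$\pi=\pi^\top, \tag{1}$$
and the second is marginal homogeneity,
$$F_X=F_Y. \tag{2}$$

Zhang, Chen and Zhou (2020), henceforth ZCZ, argue that (1) is often the better target, because individual effects may cancel in the marginals. They test (1) with a statistic $D$ built from the edge counts of Chen and Friedman (2017) and calibrated by within-pair swaps. Their consistency theorem assumes that $X_i$ and $Y_i$ are independent, in which case (1) and (2) coincide. It does not cover the laws that motivate the distinction, for which (2) holds and (1) fails.

At such a law the swaps do not preserve the distribution of the data. The test could be consistent, conservative, or anything between. The question also extends beyond graphs, since any two-sample statistic can be calibrated in the same way.

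Permutation tests are usually studied outside their invariance hypothesis by finding and comparing the limits of the sampling and permutation distributions (Romano, 1990; Chung and Romano, 2013; Ritzwoller et al., 2024). Konietschke and Pauly (2014) do this for paired $t$-type statistics. For (2), Ditzhaus and Gaigall (2022) bootstrap a Cramér–von Mises statistic.

The closest result we know is that of Bugni et al. (2024). They show that swapping is asymptotically exact under (2) for a non-studentized Cramér–von Mises statistic on a fixed finite grid, because swapping preserves the covariance of the underlying sum of differences. That argument does not reach statistics such as edge counts, which depend on the fine structure of the sample. Hang et al. (2026) study a complementary problem in which the pairing is lost and cannot be used for calibration.

We assume that $\pi$ is fixed and, except in Theorem 4, that it has a square-integrable density with respect to $F_X\otimes F_Y$. Our contributions are the following.

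1. **A result for all two-sample statistics.** Under (2), and on average over suitable local perturbations, every such test has limiting rejection probability arbitrarily close to its level (Theorem 1). For stable statistics without asymptotic ties, the test is asymptotically exact at $\pi$ (Theorem 2). Both stability and square integrability are needed (Proposition 2).

2. **The behavior of the graph-based test.** Under (2), a degree condition and the conditions of ZCZ, we have $D\to\chi_2^2$ for spanning-tree and nearest neighbor graphs built from any dissimilarity (Theorem 3).

3. **Consistency under arbitrary dependence.** In $\mathbb R^d$, the graph-based test detects every difference between atomless marginals, provided that $X\ne Y$ almost surely and the statistic is defined (Theorem 4).

Section 2 treats general statistics and Section 3 the graph-based test. Section 4 discusses the assumptions and Section 5 concludes. The longer proofs are in the appendices.

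## 2. Paired-comparison permutation with an arbitrary two-sample statistic

Observations lie in a standard Borel space. We take the marginals to be atomless. This can always be arranged by appending an independent uniform mark to each observation.

Let $\mathcal B$ be the *broken sample*, consisting of the unordered list of the $X_i$ and the unordered list of the $Y_i$. Let $\mathcal Z$ be the unordered *pooled sample* of all $N=2n$ observations. A *two-sample statistic* is a real measurable function $T=T_n(\mathcal B)$.

The paired-comparison permutation swaps each pair independently with probability $1/2$. A star marks a quantity computed after swapping. We write $\Pi$ for probability over the swaps given the data, and $\Pi f$ for the corresponding mean of $f(\mathcal B^*)$. With $\xi$ an independent uniform variable, the $p$-value is
$$p_T=\Pi(T^*>T)+\xi\,\Pi(T^*=T).$$

Put $\bar\pi=(\pi+\pi^\top)/2$. Under $\bar\pi$, the $p$-value is exactly uniform. The unordered pairs $\{X_i,Y_i\}$, and hence all permutation distributions, have the same law under $\pi$ and $\bar\pi$. We write TV for total variation distance.

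### 2.1 The permutation distribution under equal marginals

**Condition 1.** $F_X=F_Y=\mu$, and $\pi$ has a density $\ell\in L^2(\mu\otimes\mu)$.

**Remark 1.** Among laws with equal marginals, Condition 1 covers every finite contingency table, every bounded $\ell$, and every nonsingular Gaussian law. For example, let $X$ and $W$ be independent $\mathcal N_2(0,I)$ vectors, let $O$ be a quarter turn, and put
$$Y=\rho\,OX+\sqrt{1-\rho^2}\,W,\qquad 0<\rho<1. \tag{3}$$
Condition 1 holds. Exchangeability fails, because $\mathrm E\det(X,Y)=2\rho$.

Given a finite partition into cells $K_1,\dots,K_r$ of positive measure, write $\mu_a=\mu(\cdot\mid K_a)$. A *step law* is a mixture of the laws $\mu_a\otimes\mu_b$. A *local perturbation* of $\pi$ is
$$\pi_{n,\kappa}=(1-t/\sqrt n)\,\pi+(t/\sqrt n)\,\kappa,$$
where $t>0$ and $\kappa=\kappa^\top$ is a step law. It has equal marginals, and it retains the fraction $1-t/\sqrt n$ of the asymmetry $\pi-\pi^\top$.

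For a random $\kappa$, let $P_n$ be the law of $n$ pairs drawn independently from $\pi_{n,\kappa}$ given $\kappa$. Define $\bar P_n$ in the same way from $\bar\pi$, and denote the expectations by $\mathrm E_n$ and $\bar{\mathrm E}_n$.

**Proposition 1.** *Under Condition 1, for every $\varepsilon>0$ there are $t>0$ and a random symmetric step law $\kappa$ such that, for all large $n$:*

*(a) the laws of $\mathcal B$ under $P_n$ and $\bar P_n$ are within $\varepsilon$ in total variation;*

*(b) for every measurable $f$ with values in $[0,1]$,*
$$\bar{\mathrm E}_n\big(\Pi f-\bar{\mathrm E}_n[f(\mathcal B)\mid\mathcal Z]\big)^2\le\varepsilon .$$

Part (a) says that the perturbation hides the asymmetry from the broken sample. Part (b) says that the permutation distribution of any one statistic nearly forgets which observations were paired. The proof is in Appendix A.

**Theorem 1.** *Under Condition 1, for every $\varepsilon>0$ there are $t>0$ and a random symmetric step law $\kappa$ such that*
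$$\limsup_{n\to\infty}\ \sup_T\ \sup_{0\le\alpha\le1}\big|P_n(p_T\le\alpha)-\alpha\big|\le\varepsilon ,$$
*where $T$ ranges over all two-sample statistics.*

*Proof.* Apply Proposition 1 with error $\eta\in(0,1)$. Let $H^\Pi$ be the permutation distribution function of $T$, and let $H$ be its conditional distribution function given $\mathcal Z$ under $\bar P_n$. Put $\Delta=\sup_x|H^\Pi(x)-H(x)|$.

Let $L=\lceil\eta^{-1/4}\rceil$ and let $c_j$ be the $j/L$ quantile of $H$. By monotonicity,
$$\Delta\le \frac1L+\sum_{j=1}^{L-1}\Big\{|H^\Pi(c_j)-H(c_j)|+|H^\Pi(c_j-)-H(c_j-)|\Big\}.$$
The $c_j$ are functions of $\mathcal Z$, so part (b) applies to the indicators of $T\le c_j$ and $T<c_j$. Hence
$$\bar{\mathrm E}_n\Delta\le 1/L+2L\sqrt\eta\le5\eta^{1/4}.$$
Since $\Delta$ is a function of the unordered pairs, $\mathrm E_n\Delta$ has the same value.

Define $\tilde p=1-(1-\xi)H(T)-\xi H(T-)$. Then $|p_T-\tilde p|\le\Delta$. The variable $\tilde p$ is a function of $(\mathcal B,\xi)$ and is uniform under $\bar P_n$. By part (a), its law under $P_n$ is within $\eta$ of uniform. For every $\delta>0$, Markov's inequality now gives
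$$|P_n(p_T\le\alpha)-\alpha|\le\eta+\delta+5\eta^{1/4}/\delta .$$
Take $\delta=\eta^{1/8}$ and choose $\eta$ with $7\eta^{1/8}\le\varepsilon$. ∎

The same argument applies to the vector $\mathbf p$ of $p$-values of $q$ statistics. If $g:[0,1]^q\to[0,1]$ is 1-Lipschitz for the norm $\|\cdot\|_1$, then for large $n$,
$$|\mathrm E_n g(\mathbf p)-\bar{\mathrm E}_n g(\mathbf p)|\le\eta+10q\eta^{1/4}. \tag{4}$$

**Remark 2.** Theorem 1 includes Wasserstein distances, accuracies of trained classifiers, and statistics designed with full knowledge of $\pi$. For each of them, the power is at most $\alpha+\varepsilon+o(1)$ at some law within $t/\sqrt n$ of $\pi$. No two-sample statistic therefore gives nontrivial power against $\pi$ in a locally uniform sense.

### 2.2 Asymptotics at a fixed law

Two further conditions remove the averaging. The first plays the role of regularity in the local asymptotic theory of Hájek and Le Cam (see van der Vaart, 1998, Chapter 8).

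**Condition 2 (stability).** Fix any $t>0$ and any symmetric step law $\kappa$. Replace each pair independently, with probability $t/\sqrt n$, by a fresh draw from $\kappa$, and call the new value of the statistic $T_n'$. Then $T_n'-T_n\to0$ in probability, whether the original pairs come from $\pi$ or from $\bar\pi$.

**Condition 3 (no asymptotic ties).** Whenever $\delta_n\to0$, we have $\sup_x\Pi(|T_n^*-x|\le\delta_n)\to0$ in probability.

Centering $T_n$ by a function of $\mathcal Z$, or scaling it by a positive one, does not change the test. It is enough that the conditions hold after such a normalization.

**Theorem 2.** *Under Conditions 1, 2 and 3, for every $\alpha\in(0,1)$,*
$$\Pr\nolimits_\pi(p_{T_n}\le\alpha)\longrightarrow\alpha .$$
*If $q$ statistics each satisfy Conditions 2 and 3, then $\mathrm E_\pi g(\mathbf p)-\mathrm E_{\bar\pi}g(\mathbf p)\to0$ for every Lipschitz function $g$.*

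*Proof.* Fix $t$ and $\kappa$. Choose $\delta_n\to0$ such that $\Pr(|T'_n-T_n|>\delta_n)\to0$ under both $\pi$ and $\bar\pi$. Apply the same swaps to the original and the modified data, and put
$$\zeta_n=\Pi\big(|(T_n')^*-T_n^*|>\delta_n\big).$$
Because $\kappa$ is symmetric, the mean of $\zeta_n$ under either law is $\Pr_{\bar\pi}(|T_n'-T_n|>\delta_n)$, which tends to zero.

On the event $|T_n'-T_n|\le\delta_n$, the two $p$-values, computed with the same $\xi$, satisfy
$$|p'-p|\le\zeta_n+\Pi(|T_n^*-T_n|\le2\delta_n).$$
By Condition 3, $p'-p\to0$ in probability under both laws. By dominated convergence, this remains true when $\kappa$ is random.

Thus (4) holds in the limit with $\mathrm E_\pi$ and $\mathrm E_{\bar\pi}$ in place of $\mathrm E_n$ and $\bar{\mathrm E}_n$. Letting $\eta\to0$ proves the second claim. The first follows because $p_{T_n}$ is uniform under $\bar\pi$. ∎

By Condition 3, Theorem 2 also holds for the non-randomized $p$-value $\Pi(T^*\ge T)$.

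## 3. Performance of the graph-based test

Fix $k$ and a measurable symmetric dissimilarity, with ties broken by a fixed measurable ordering of the pairs of points. Let $G$ be either the $k$-MST or the undirected $k$-nearest neighbor graph ($k$-NN) on $\mathcal Z$. The $k$-MST is the union of $k$ successive minimum spanning forests, each avoiding the edges of the earlier ones.

Let $R_1$ and $R_2$ count the edges within the first and second samples. Let $D_m$ and $D_s$ be $R_1+R_2$ and $R_1-R_2$, standardized by their permutation means and their permutation variances $V_m$ and $V_s$. By Proposition 1 of ZCZ,
$$D=D_m^2+D_s^2 .$$

### 3.1 Equal marginals

Let $G_1$ consist of the edges joining different pairs. For $e\in G_1$, let $A_e$ be the set of edges of $G_1$ meeting either of the two pairs joined by $e$, and let $B_e=\bigcup_{e'\in A_e}A_{e'}$. Let $\deg_n$ be the degree of the first point in the graph built on $n$ independent draws from $\mu$.

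**Condition 4.** $n\Pr(\deg_n>\varepsilon\sqrt n)\to0$ for every $\varepsilon>0$.

**Condition 5.** $\sum_{e\in G_1}|A_e||B_e|=o_P(N^{3/2})$, and $V_m/N$, $V_s/N$ and their reciprocals are bounded in probability.

**Remark 3.** Condition 4 allows hubs, and holds if $\mathrm E\deg_n^3=o(\sqrt n)$. Condition 5 is Conditions 1–3 of ZCZ with $\gamma=1$, read in probability. Under it, their Corollary 2 shows that the permutation distribution of $(D_m,D_s)$ converges in probability to $\mathcal N_2(0,I)$.

For distinct points in $\mathbb R^d$ with a norm distance, all degrees are bounded (Appendix B). Conditions 4 and 5 then reduce to $N/V_m=O_P(1)$ and $N/V_s=O_P(1)$.

**Theorem 3.** *Under Conditions 1, 4 and 5, the sampling distribution of $(D_m,D_s)$ under $\pi$ converges to $\mathcal N_2(0,I)$. In particular, $D\to\chi^2_2$ in distribution, whether or not $\pi$ is exchangeable.*

The proof is in Appendix B.

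### 3.2 Unequal marginals

**Theorem 4.** *Let the observations lie in $\mathbb R^d$, with $d$ fixed and a norm distance. Suppose that $F_X\ne F_Y$, that both are atomless on $\mathbb R^d$, and that $\Pr(X=Y)=0$. Then there is $c>0$ such that $\Pr(D_m\ge c\sqrt n)\to1$.*

No other restriction is placed on the dependence. The proof is in Appendix C. Together, the two theorems answer the question of Section 1.

**Corollary 1.** *In $\mathbb R^d$ with a norm distance, suppose that the marginals are atomless, that $\pi$ has a density in $L^2(F_X\otimes F_Y)$, and that $N/V_m$ and $N/V_s$ are bounded in probability. Then*
$$\Pr\nolimits_\pi\big(D>\chi^2_2(1-\alpha)\big)\longrightarrow\begin{cases}\alpha,&F_X=F_Y,\\ 1,&F_X\ne F_Y.\end{cases}$$

## 4. Discussion

### 4.1 Necessity of the conditions

**Proposition 2.**

*(a) There are a law and a statistic satisfying Conditions 1 and 3 for which $p_{T_n}\to0$ in probability.*

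*(b) There are a law with equal marginals and $\ell\in L^{2-\delta}$ for all $\delta\in(0,1)$, and a statistic satisfying Conditions 2 and 3, for which $p_{T_n}\to0$ in probability under $\pi$ and under every local perturbation.*

*Proof.* (a) We use the five-point example of ZCZ, in which $X$ is uniform on $\mathbb Z_5$ and $Y=X+2$. Let $x_a$ and $y_a$ count the value $a$ in the two samples. Let $J$ indicate that $y_{a+2}=x_a$ for all $a$. With $\Phi$ the standard normal distribution function, put
$$T_n=J+\Phi\{(x_0-y_0)/\sqrt n\}.$$
The data always give $J=1$. If $b_a$ pairs of type $(a,a+2)$ are swapped, then $J^*=1$ requires $b_{a-2}=b_{a+2}$. These are independent binomials of diverging size, so $p_{T_n}\le\Pi(J^*=1)\to0$. Condition 3 follows from the central limit theorem for $x_0^*-y_0^*$.

(b) Choose a block $j\ge1$ with probability $w_j\propto e^{-\sqrt j}$, and choose $a$ uniformly from $\mathbb Z_3$. Put $X=(j,a)$ and $Y=(j,a+1)$. The marginals agree, and $\ell=3/w_j$ on the support of $\pi$. Hence
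$$\int\ell^{2-\delta}\,d(\mu\otimes\mu)=3^{1-\delta}\sum_jw_j^\delta<\infty.$$

Let $\mathcal J_n=\{j:1\le nw_j\le2\}$, which has size of order $\log n$. Set $\sigma_j=\pm1$ if block $j$ contains exactly one observation from each sample and these are $(j,a)$ and $(j,a\pm1)$, respectively. Otherwise set $\sigma_j=0$. Let
$$T_n=|\mathcal J_n|^{-1/2}\sum_{j\in\mathcal J_n}\sigma_j.$$

The numbers of pairs in these blocks are within $O(n^{-1}\log n)$, in total variation, of independent Poisson variables with means in $[1,2]$. So the number $L_n$ of blocks in $\mathcal J_n$ holding exactly one pair is of order $\log n$ in probability. Each such block has $\sigma_j=1$, and swapping turns these values into independent fair signs. This gives Condition 3 and $p_{T_n}\le2^{-L_n}$.

A local perturbation removes or inserts a point in these blocks with probability $O(n^{-1/2}\log n)$. This gives Condition 2 and the last claim. ∎

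### 4.2 Fixed-ratio matching

ZCZ suggest extending their framework to matched sets with several controls. Robustness to non-exchangeability does not carry over.

Let $X,Y_1,Y_2$ be jointly Gaussian with standard marginals. Suppose that $X$ is independent of the controls and that $\mathrm{Corr}(Y_1,Y_2)=\rho\in(0,1)$. The contrast $X-(Y_1+Y_2)/2$ has variance $(3+\rho)/2$. When the treated role is reassigned at random, its variance is $(3-\rho)/2$. Even the difference of means therefore over-rejects. Bugni et al. (2024) found the analogous failure for panels with more than two periods.

### 4.3 Scope

The obstacle to detecting non-exchangeability lies in the statistic. In (3), the same swaps applied to $\sum_i\det(X_i,Y_i)$ give a consistent test. That statistic uses the pairing directly, whereas $D$ uses it only for centering and scaling.

Our results concern a fixed law, and we obtain no convergence rate. They do not cover dimensions growing with $n$, or within-pair noise shrinking with $n$. Proposition 2(b) shows that the exponent two is sharp over all stable statistics. It does not show that it is sharp for $D$.

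## 5. Conclusion

Under square-integrable dependence, paired-comparison permutation gives an asymptotically exact test of marginal homogeneity for every stable two-sample statistic without asymptotic ties. The graph-based test of ZCZ is thus valid for a larger null hypothesis than the one it was designed for. Under the conditions of Theorem 3, it also has only trivial limiting power against individual effects that cancel in the marginals.

## Appendix A. Proof of Proposition 1

We use two results from the literature.

**Second moment of a broken sample** (Bai and Hsing, 2005; for general spaces, Jiao et al., 2025, Theorem 1 and Remark 1). Let a law with marginals $\nu_1,\nu_2$ have density $\ell\in L^2(\nu_1\otimes\nu_2)$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the operator with kernel $\ell$. The two lists, each in random order, have density
$$\Lambda=\frac1{n!}\sum_{\sigma}\prod_{i=1}^n\ell(x_i,y_{\sigma(i)})$$
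with respect to $Q=\nu_1^{\otimes n}\otimes\nu_2^{\otimes n}$, where $\sigma$ runs over permutations. Then $\mathrm E_Q\Lambda^2$ is the coefficient of $z^n$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$.

**Gaussian coupling** (Zhai, 2018). A sum of $n$ i.i.d. centered vectors in $\mathbb R^r$, each of norm at most $\beta$, is within quadratic Wasserstein distance $5\sqrt r\,\beta(1+\log n)$ of the centered Gaussian with the same covariance.

### A.1 Two lemmas

For a finite partition $\mathcal P$, let $\pi_{\mathcal P}=\sum_{a,b}\pi(K_a\times K_b)\,\mu_a\otimes\mu_b$. Null cells are ignored.

**Lemma 1.** *Under Condition 1, for every $\eta>0$ there is a finite partition with the following property. For each finite refinement $\mathcal P$ of it and every $n$, the laws of $\mathcal B$ under $\pi$ and $\pi_{\mathcal P}$ are within $\eta$ in total variation.*

*Proof.* First consider a square-integrable law with possibly different marginals and $\lambda_1<1$. Use primes for its discretized version. Then $\ell'$ and $\Lambda'$ are the conditional expectations of $\ell$ and $\Lambda$ given the cells. The new operator is the old one composed with two projections, so $\lambda_j'\le\lambda_j$.

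Put $\Gamma=\prod_{j\ge1}(1-\lambda_j^2)^{-1}$. By the cited formula, $\mathrm E_Q\Lambda^2$ is the sum of all monomials of degree at most $n$ in $\lambda_1^2,\lambda_2^2,\dots$. No monomial increases under discretization, so
$$\mathrm E_Q(\Lambda-\Lambda')^2=\mathrm E_Q\Lambda^2-\mathrm E_Q(\Lambda')^2\le\Gamma-\Gamma'\le\Gamma\log\frac{\Gamma}{\Gamma'}\le\frac{\Gamma\,\|\ell-\ell'\|_2^2}{1-\lambda_1^2}.$$
The last step uses $\sum_j\{\lambda_j^2-(\lambda_j')^2\}=\|\ell-\ell'\|_2^2$. The bound is free of $n$, does not increase under refinement, and can be made arbitrarily small.

In general, consider the events that can be written, up to null sets, both as $\{X\in A\}$ and as $\{Y\in A'\}$. They form a $\sigma$-field. For such an event of probability $w>0$, the rectangle $A\times A'$ has $\pi$-measure $w$ and product measure $w^2$. By Cauchy–Schwarz, it contributes at least one to $\|\ell\|_2^2$. The $\sigma$-field is therefore generated by finitely many atoms.

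Conditionally on an atom, the law is square integrable and has $\lambda_1<1$. Otherwise, compactness of the operator would give nonconstant functions with $f(X)=g(Y)$, whose level sets would split the atom.

If $\mathcal P$ refines the sets $A,A'$ of all the atoms, discretization commutes with this conditioning. Given the number of pairs in each atom, $\mathcal B$ is a union of independent broken samples. Apply the first case to each of them and add the errors. ∎

The next proof uses the eigenvalue multiplicity argument of Sarnak and Xue (1991) and Gowers (2008).

**Lemma 2.** *Let $z\ge5$, and let $(I,I^*)$ be uniform among the pairs of subsets of a $z$-element set with $|I|=x$, $|I^*|=x^*$ and $|I\cap I^*|=j$. Put*
$$h=\binom xj\binom{z-x}{x^*-j}\Big/\binom z{x^*}.$$
*If $|f|,|g|\le1$, then $|\mathrm{Cov}(f(I),g(I^*))|\le\{(z-1)h\}^{-1/2}$.*

*Proof.* With respect to the product of its marginals, $(I,I^*)$ has density $\mathbf 1\{|I\cap I^*|=j\}/h$. The conditional expectation operator $M$ therefore satisfies $\operatorname{tr}(M^\top M)=1/h$.

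The operator $M^\top M$ commutes with the symmetric group. Its top eigenspace on mean-zero functions is thus a representation of that group. This representation contains no trivial component, by transitivity. It contains no sign component, because every subset is fixed by a transposition.

For $z\ge5$, every other irreducible representation has dimension at least $z-1$. The top eigenvalue is hence at most $1/\{(z-1)h\}$. ∎

### A.2 Reduction to step laws

Choose $\mathcal P$, with $r\ge2$ cells, so that Lemma 1 holds with error $\eta$ for both $\pi$ and $\bar\pi$. With $\theta$ uniform on the probability simplex, let
$$\kappa=\frac12\,\mu\otimes\mu+\frac12\sum_{a=1}^r\theta_a\,\mu_a\otimes\mu_a .$$
Call a pair *original*, *independent* or *diagonal* according to the mixture component of $\pi_{n,\kappa}$ from which it is drawn. Let $n_0,n_1,n_2$ be their numbers. These are independent of $\theta$, and both $n_1/\sqrt n$ and $n_2/\sqrt n$ tend to $t/2$ in probability.

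Condition on $\theta$, the components and the swaps, and apply Lemma 1 to the original pairs. Replacing $\pi$ by $\pi_{\mathcal P}$ changes the law of $\mathcal B$ by at most $\eta$. It changes the law of $(\mathcal B,\mathcal B^*)$ by at most $2\eta$, since this is determined by the broken samples of the swapped and the unswapped pairs.

Under $\bar P_n$, the samples $\mathcal B$ and $\mathcal B^*$ are conditionally i.i.d. given the unordered pairs. For any $g$ with values in $[0,1]$,
$$\bar{\mathrm E}_n\{\Pi f-g(\mathcal Z)\}^2=\bar{\mathrm E}_n\big[\{f(\mathcal B)-g(\mathcal Z)\}\{f(\mathcal B^*)-g(\mathcal Z)\}\big]. \tag{5}$$
Discretization changes the right side by at most $4\eta$. The left side is minimized by $g=\bar{\mathrm E}_n[f\mid\mathcal Z]$.

It therefore suffices to prove two statements when $\pi$ is a step law on $\mathcal P$:

- the distance in (a) has upper limit at most $C/t$, where $C$ does not depend on $t$;
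- for each $t$, the quantity in (b) tends to zero uniformly in $f$.

For step laws, the observations are independent given their cells, with laws $\mu_a$. Let $\mathbf x,\mathbf y$ be the vectors of cell counts of the two samples, let $\mathbf z=\mathbf x+\mathbf y$, and let $e_a$ be the unit vectors.

### A.3 Proof of (a)

The conditional law of $\mathcal B$ given $(\mathbf x,\mathbf y)$ is the same under $P_n$ and $\bar P_n$, so we need only compare the counts. Condition on $n_0,n_1,n_2$. Let $(\mathbf x^0,\mathbf y^0)$ and $(\bar{\mathbf x}^0,\bar{\mathbf y}^0)$ be the counts of the original pairs under $\pi$ and $\bar\pi$.

Both $\mathbf x^0-\mathbf y^0$ and $\bar{\mathbf x}^0-\bar{\mathbf y}^0$ are sums of i.i.d. vectors of the form $e_a-e_b$. They are centered because the marginals agree. Their covariances agree because $(e_a-e_b)(e_a-e_b)^\top$ is unchanged by a swap.

By Zhai's theorem, the original counts can be coupled so that
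$$v=(\mathbf x^0-\mathbf y^0)-(\bar{\mathbf x}^0-\bar{\mathbf y}^0)\quad\text{satisfies}\quad\mathrm E\|v\|_1\le C\log n .$$
The vector $u=\mathbf y^0-\bar{\mathbf y}^0$ is a difference of two identically distributed multinomials, so $\mathrm E\|u\|_1\le C\sqrt n$. The original counts differ by $(u,u)+(v,0)$. Both $u$ and $v$ are integer vectors with sum zero.

The diagonal pairs add $(\mathbf w,\mathbf w)$ to the counts. After averaging over $\theta$, the vector $\mathbf w$ is uniform on the nonnegative integer vectors with sum $n_2$. For $a\neq b$,
$$\mathrm{TV}(\mathbf w,\mathbf w+e_a-e_b)=\Pr(w_b=0)=\frac{r-1}{n_2+r-1}.$$

The independent pairs add two independent multinomials $(\mathbf x^1,\mathbf y^1)$. Conditioning on $x^1_a+x^1_b$ and the other coordinates, and using unimodality of the binomial law, gives
$$\mathrm{TV}(\mathbf x^1,\mathbf x^1+e_a-e_b)\le C/\sqrt{n_1}.$$

These additions are independent of each other and of the original counts. Write $u$ and $v$ as sums of vectors $e_a-e_b$. Absorb $u$ into $\mathbf w$ and $v$ into $\mathbf x^1$, one term at a time. The conditional distance is at most
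$$\min\Big\{1,\ \frac{C\sqrt n}{n_2}+\frac{C\log n}{\sqrt{n_1}}\Big\}.$$
Its expectation has upper limit at most $2C/t$.

### A.4 Proof of (b)

Work under $\bar P_n$ and put $\tilde f=f-\bar{\mathrm E}_n[f\mid\mathcal Z]$. By (5), we must bound $\bar{\mathrm E}_n\tilde f(\mathcal B)\tilde f(\mathcal B^*)$. Let $\phi(\mathcal Z,\mathbf x)$ be the average of $\tilde f$ over all divisions of $\mathcal Z$ into two samples with first count vector $\mathbf x$.

*Step 1: reduction to counts.* Let $I_a$ and $I_a^*$ be the sets of points in cell $a$ that belong to the first sample before and after swapping, and put $j_a=|I_a\cap I_a^*|$. Condition on $\mathcal Z$, the cells of all the observations, and the swaps. The pairs $(I_a,I_a^*)$ are then independent over $a$. Each has the law in Lemma 2, with parameters $z_a,x_a,x_a^*,j_a$.

We have $z_a/n\to2\mu(K_a)>0$. Given the unordered pairs, each of $x_a-z_a/2$, $x_a^*-z_a/2$ and $j_a-z_a/4$ is a sum of $n$ independent, bounded, centered terms. All three are therefore $O_P(\sqrt n)$.

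With $b(m,i)=2^{-m}\binom mi$, the quantity $h$ of Lemma 2 is
$$h_a=\frac{b(x_a,j_a)\,b(z_a-x_a,x_a^*-j_a)}{b(z_a,x_a^*)}.$$
The local de Moivre–Laplace theorem gives $1/h_a=O_P(\sqrt n)$.

Make $I_a$ and $I_a^*$ independent, one cell at a time. By Lemma 2, each step changes the conditional mean of $\tilde f(\mathcal B)\tilde f(\mathcal B^*)$ by $O_P(n^{-1/4})$, with a bound free of $f$. By bounded convergence, uniformly in $f$,
$$\bar{\mathrm E}_n\tilde f(\mathcal B)\tilde f(\mathcal B^*)=\bar{\mathrm E}_n\,\phi(\mathcal Z,\mathbf x)\phi(\mathcal Z,\mathbf x^*)+o(1). \tag{6}$$

*Step 2: the counts.* For $a\le b$, let $S_{ab}$ be the number of unordered pairs with cells $\{a,b\}$. Given $(\mathcal Z,S)$, the vectors $\mathbf x$ and $\mathbf x^*$ are i.i.d. Their law $\nu_S$ is that of
$$c(S)+\sum_{a<b}\big(\beta_{ab}-\lfloor S_{ab}/2\rfloor\big)(e_a-e_b), \tag{7}$$
where the $\beta_{ab}\sim\mathrm{Bin}(S_{ab},1/2)$ are independent. Here $c(S)$ is an integer vector with sum $n$. Since (7) has mean $\mathbf z/2$, we have $\|c(S)-\mathbf z/2\|_1\le r^2$.

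Let $S'$ be a conditionally independent copy of $S$ given $\mathcal Z$. The integral $\int\phi\,d\nu_{S'}$ has conditional mean zero, and $\phi(\mathcal Z,\cdot)$ has oscillation at most one. By Jensen's inequality, the main term of (6) satisfies
$$\bar{\mathrm E}_n\Big(\int\phi\,d\nu_S\Big)^2\le\bar{\mathrm E}_n\,\mathrm{TV}(\nu_S,\nu_{S'})^2 .$$

For $a<b$, the count $S_{ab}$ is binomial. Its mean does not depend on $\theta$ and is at least $t\sqrt n\,\mu(K_a)\mu(K_b)$. Thus $S_{ab}\to\infty$ and $S_{ab}/S'_{ab}\to1$ in probability. By the local limit theorem, the centered binomials in (7) for $S$ and for $S'$ are within $o_P(1)$ in total variation.

Finally, $c(S)-c(S')$ is a sum of at most $r^2$ vectors $\pm(e_a-e_b)$. Each can be absorbed into $\beta_{ab}$ at cost $O(S_{ab}^{-1/2})$. Hence $\mathrm{TV}(\nu_S,\nu_{S'})\to0$ in probability, which completes the proof. ∎

## Appendix B. Proof of Theorem 3

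### B.1 Properties of the graphs

Write $G(V)$ for the graph on a finite set $V$. For $V\subset W$, both constructions satisfy the following.

- **(G1)** $|G(V)|\le k|V|$.
- **(G2)** Every edge of $G(W)$ with both ends in $V$ belongs to $G(V)$.
- **(G3)** $|G(V)\,\triangle\,G(W)|\le2\sum_{w\in W\setminus V}\deg_{G(W)}(w)$.

Property (G1) is clear. For the $k$-NN, deleting points preserves the surviving nearest neighbors of each point and replaces each lost one at most once. This gives (G2) and (G3).

For the $k$-MST, delete one edge from the set of available edges. If it was unused, nothing changes. If it lay in the $l$th forest, that forest acquires at most one replacement, which in turn becomes unavailable to the later forests. By induction, the union loses only the deleted edge and gains at most one edge. Deleting first the unused edges meeting $W\setminus V$, and then the used ones, gives (G2) and (G3).

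For distinct points in a normed space $\mathbb R^d$, degrees are bounded by the standard cone argument (see Stone, 1977). Cover the unit sphere by $c$ sets of diameter less than one, and form the corresponding cones at a point $u$. If $v,w$ lie in one cone and $\|v-u\|\le\|w-u\|$, then $\|v-w\|<\|w-u\|$. So at most $k$ points per cone have $u$ among their $k$ nearest neighbors.

For the $k$-MST, suppose that the union of the earlier forests has degrees at most $M$. Then $u$ has at most $M+1$ neighbors per cone in the next forest. Otherwise its last edge in that cone would be the last edge, in the edge ordering, of a triangle of available edges. Induction on the forests bounds the degree.

### B.2 Stability of the edge counts

Let $s_u=1$ on the first sample and $s_u=-1$ on the second. Define
$$T^{(1)}=\frac{R_1+R_2-|G|/2}{\sqrt n}=\frac1{2\sqrt n}\sum_{uv\in G}s_us_v,\qquad T^{(2)}=\frac{R_1-R_2}{\sqrt n}=\frac1{2\sqrt n}\sum_us_u\deg_G(u).$$
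We verify Condition 2 for both statistics.

Condition on the number $m$ of replaced pairs, and assume, as we may, that $m/\sqrt n\to t$. Let $G^0$ be the graph on the $n-m$ kept pairs. Let $\tilde G$ be the graph on those pairs together with $m$ *extra* pairs, which are either the removed or the inserted ones. It suffices to compare $\tilde G$ with $G^0$ in both cases.

In both cases the extra pairs are i.i.d., are independent of the kept pairs, and have equal marginals bounded by $C\mu$. Each of the two kept lists, taken alone, is i.i.d. from $\mu$.

*Step 1: $|\tilde G\triangle G^0|=O_P(\sqrt n)$.* By (G2), the edges from an extra point $w$ to one kept list belong to the graph on that list and $w$. By (G1) and exchangeability, their expected number is at most $2kC$. There are at most $2km$ edges among the extra points. Now apply (G3).

*Step 2: both graphs have maximum degree $o_P(\sqrt n)$.* Fix a point $u$ and one kept list. Remove from that list the member of the pair containing $u$, if there is one. The remaining points are i.i.d. and independent of $u$. By (G2) and Condition 4, the probability that $u$ has more than $\varepsilon\sqrt n$ neighbors among them is $o(1/n)$. A union bound controls the kept neighbors of all points.

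For the extra neighbors, count paths $w_1uw_2$ in which $w_1,w_2$ are extra and the three points come from different pairs. By (G2), such a path also occurs in the graph on these three points and the kept $X$'s from other pairs. These $M\sim n$ points have joint density at most $C^3$ with respect to $\mu^{\otimes M}$. By exchangeability, a given path has probability $O(\mathrm E\deg_M^2/M^2)$. Condition 4 and (G1) give
$$\mathrm E\deg_M^2\le2k\sqrt M+M^2\Pr(\deg_M>\sqrt M)=o(M).$$
There are $O(nm^2)=O(n^2)$ possible paths, so their expected number is $o(n)$. A point with $\varepsilon\sqrt n$ extra neighbors would produce order $n$ of them.

*Step 3: cancellation of labels.* The changes in the two sums have the form $\sum a_{uv}s_us_v$ and $\sum a_us_u$. The coefficients depend only on the pooled kept sample and the pooled extra sample. By Steps 1 and 2, in both cases $\|a\|_1=O_P(\sqrt n)$ and $\|a\|_\infty=o_P(\sqrt n)$.

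Fix $L$, $\varepsilon>0$ and a sequence $\delta_n\to0$. It suffices to show that the event
$$\|a\|_1\le L\sqrt n,\qquad\|a\|_\infty\le\delta_n\sqrt n,\qquad|\text{change}|>\varepsilon\sqrt n$$
has probability tending to zero. This event concerns two independent broken samples. By Lemma 1, at an arbitrarily small cost in probability, we may assume that both come from step laws on a common partition.

Call the points of one group, kept or extra, in one cell a stratum. Given the two pooled samples and all cell counts, the labels are permuted uniformly and independently within strata. Every stratum that is not almost surely empty has diverging size. Its proportion of positive labels tends to $1/2$, because the marginals agree.

Hence there is $\eta_n=o_P(1)$ that bounds the absolute conditional mean of every product of two or four distinct labels. When the first two inequalities above hold, the conditional second moment of the change is at most
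$$\|a\|_2^2+\eta_n\|a\|_1^2\le(L\delta_n+L^2\eta_n)\,n=o_P(n).$$
Chebyshev's inequality proves Condition 2.

### B.3 Completion of the proof

The statistics $T^{(1)}$ and $T^{(2)}$ are increasing affine functions of $D_m$ and $D_s$. The coefficients are unchanged by swapping, and the slopes are $\sqrt{V_m/n}$ and $\sqrt{V_s/n}$. Condition 5 concerns only the unordered pairs, so it holds under both $\pi$ and $\bar\pi$.

The permutation central limit theorem in Remark 3 now gives Condition 3. Under both laws, it also gives
$$(p_{T^{(1)}},p_{T^{(2)}})=\big(1-\Phi(D_m),\,1-\Phi(D_s)\big)+o_P(1).$$
Under $\bar\pi$, the sampling law of $(D_m,D_s)$ is the mean of its permutation law. The $p$-values therefore converge to the uniform law on the unit square. By Theorem 2, they do so under $\pi$ as well. Inverting $\Phi$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4

By Theorem 1 of ZCZ, the permutation mean of $R_1+R_2$ is $|G_1|/2\le|G|/2$, and $V_m\le|G|\le kN$. It is thus enough to show that $\sum_{uv\in G}s_us_v\ge cn$ with probability tending to one, for some $c>0$. That inequality also forces $V_m>0$.

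Put $\mu=(F_X+F_Y)/2$ and $\psi=d(F_X-F_Y)/d(F_X+F_Y)$. Then $\int\psi^2d\mu>0$. This is the divergence that governs the independent case (Henze and Penrose, 1999). Let $M$ be the degree bound from Appendix B. Below, $C$ depends only on $M$.

Fix a small $\varepsilon>0$. A sufficiently large and fine grid gives a finite partition into cells with $\mu$-null boundaries such that
$$\Pr(X\text{ and }Y\text{ lie in the same cell})\le\varepsilon,\qquad\int|\psi-\psi_{\mathcal P}|\,d\mu\le\varepsilon .$$
Here $\psi_{\mathcal P}$ is the cell average of $\psi$, with value $\psi_a$ on cell $a$.

Delete the pairs that lie in a single cell. By (G3), this changes at most $C\varepsilon n$ edges with probability tending to one. From now on, $G$ is the graph on the remaining points. Given their number, the remaining pairs are i.i.d. from a conditional law $\pi'$. Define $\mu'$ and $\psi'$ from $\pi'$. Since $\mathrm{TV}(\pi,\pi')\le\varepsilon$, we have $\int|\psi'-\psi_{\mathcal P}|\,d\mu'\le C\varepsilon$.

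*Step 1: few edges join different cells.* Cut a large ball into finitely many sets of diameter less than $\delta$. Call such a set full if it contains more than $2M+k+2$ points. The points of the other sets meet boundedly many edges.

In the $k$-NN, a point in a full set has all its $k$ nearest neighbors within $\delta$. In the $k$-MST, any two points of a full set are joined within that set by a two-edge path avoiding $G$. Each forest therefore connects them by edges shorter than $\delta$. It follows that each forest has at most one edge longer than $\delta$ between any two full sets.

Letting the ball grow shows that only $o_P(n)$ edges are longer than $\delta$. A shorter edge between two cells has its ends within $\delta$ of a cell boundary. Letting $\delta\to0$ shows that only $o_P(n)$ edges join different cells.

Let $\mathcal Z_a$ be the set of points in cell $a$. Then $G$ and $\bigcup_aG(\mathcal Z_a)$ differ in $o_P(n)$ edges. For the $k$-NN, each new neighbor replaces a neighbor in another cell. For the $k$-MST, use (G1), (G2) and the fact that all $k$ forests span once the sample is large.

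*Step 2: labels within a cell.* No remaining pair has two points in one cell. Given $\mathcal Z_a$, the labels in that cell are therefore independent, with means $\psi'(u)$. Bounded degrees give
$$\sum_{uv\in G(\mathcal Z_a)}s_us_v\ \ge\ \psi_a^2\,|G(\mathcal Z_a)|-M\sum_{u\in\mathcal Z_a}|\psi'(u)-\psi_a|-O_P(\sqrt n).$$
Since $|G(\mathcal Z_a)|\ge(|\mathcal Z_a|-1)/2$, we can sum over cells and apply the law of large numbers. The sum for the original graph is at least
$$n\Big(\int\psi^2d\mu-C\varepsilon\Big)-o_P(n).$$
Choosing $\varepsilon$ small completes the proof. ∎
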